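# Elliptic Dirichlet problems and neural network solutions: A short proof of existence and error estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Pousin's existence theorem and error estimate for neural network solutions of self-adjoint elliptic Dirichlet problems. The setting is the unit cube, with Lipschitz data, a positive zeroth order coefficient, tanh or sigmoid networks, Gauss quadrature, and penalties on the boundary values and the parameters. Existence follows from a pointwise lower bound, and the error estimate from one inequality used twice. A finite difference identity supplies approximating networks that vanish on the boundary, and for these the approximation term is independent of the penalty. The constants are explicit, and a square missing from the published estimate is restored. For the nonsymmetric min-max problem we prove existence, show that the published estimate fails, and prove a corrected one when the boundary penalty dominates the drift.

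*Keywords:* Neural network, Elliptic PDE, Boundary penalty, Error estimates

## 1. Introduction

An elliptic equation can be solved approximately by minimizing its energy over a set of neural networks [2] or, in the absence of symmetry, by minimizing a residual tested against a second network [3]. Networks of a fixed size generally form neither a convex nor a closed set [4], so even the existence of a discrete solution needs an argument.

Pousin [1] considers a loss made of a Gauss quadrature of the energy, a boundary penalty of strength $1/\eta$, and a penalty on large parameters. The main result, [1, Theorem 6], states that this loss has a minimizer. It also bounds the error by an approximation term, a penalty term and a quadrature term. Existence is argued there through gradient descent, using Hessian bounds, a step size condition, series estimates and subsequences. The error bound relies on a quoted quadrature lemma and on Hornik's approximation theorem [5].

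The closest other results are the following. Müller and Zeinhofer [6] treat exact integrals. They apply a Céa lemma to an auxiliary Robin problem, which they compare with the Dirichlet problem through a Steklov expansion. Duan et al. [7] treat Monte Carlo integration. Langer [8, Section 3.1] records the standard fact that a coercive parameter penalty gives a minimizer when the rest of the loss is lower semicontinuous and bounded below. Dondl, Müller and Zeinhofer [9, Theorem 2] approximate by ReLU networks with zero boundary values, and leave open which other activations allow this.

In this paper [1, Theorem 6] is proved from calculus, Green's formula, the trace theorem and the density of polynomials in $C^1([0,1]^d)$. The proof needs no iteration, no auxiliary boundary value problem and no prior theorem on networks. For existence we use the compactness principle just recalled. The use of Green's formula and Young's inequality is taken from [1] and is classical for penalty methods [10]. Our additions are identity (1), which gives approximation and exact boundary values at once, and the absorption of the boundary quadrature error into the penalty.

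The hypothesis in [1] that the comparison network is not a minimizer is dropped. Three points about the constants should be stated plainly. Annex A gives an example for each.

* The norm $\|u\|_{W^{2,2}}$ in [1, (15), (17)] must be squared.
* The quadrature constants, unspecified in [1], depend on $\eta$, and this cannot be avoided. Ours depend on it only through $\mu/\eta$, where $\mu$ is the mesh size.
* The term $C\epsilon^2$, with $C$ independent of $\eta$ and $\epsilon$, is obtained for the $\epsilon$-approximation that we construct. For an arbitrary one, no constant depending only on the operator will do.

Section 2 contains the two lemmas on approximation and quadrature, and Section 3 proves the main theorem. Section 4 treats the nonsymmetric companion result [1, Theorem 11], whose estimate has to be changed (Annex B). The main proof uses neither Section 4 nor the annexes.

## 2. Neural networks

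Throughout, $\Omega=(0,1)^d$ and $\Gamma=\partial\Omega$, so that $|\Omega|=1$ and $|\Gamma|=2d$. We write $\|\cdot\|_\Gamma$ for the norm of $L^2(\Gamma)$ and $[f]$ for the Lipschitz constant of $f$ on $\overline\Omega$.

### 2.1. Networks and their parameters

Let $\sigma$ be the hyperbolic tangent or the sigmoid. A network is a scalar function
$$N_\theta=T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_1,$$
where the maps $T_l$ are affine and $\sigma$ acts componentwise. The depth and the widths form the *architecture*, and $\theta\in\mathbb R^p$ lists the coefficients of the $T_l$. The map $(\theta,x)\mapsto N_\theta(x)$ is smooth, and $N_0=0$.

### 2.2. Approximation by networks vanishing on the boundary

**Lemma 1.** *For every $f\in W_0^{1,2}(\Omega)$ and $\epsilon>0$ there is a network $w$ with one hidden layer such that $w=0$ on $\Gamma$ and $\|w-f\|_{W^{1,2}}\le\epsilon$.*

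**Proof.** The networks with one hidden layer, of any width, that vanish on $\Gamma$ form a vector space. Let $S$ be its closure in $W^{1,2}(\Omega)$.

Let $\ell_1,\dots,\ell_n$ be affine functions, repetitions allowed, which include all $x_i$ and all $1-x_i$. As $\sigma$ is not a polynomial, $\sigma^{(n)}(c)\ne0$ for some $c$. For $t>0$, the fundamental theorem of calculus in each $s_k$ gives
$$
t^{-n}\sum_{I\subset\{1,\dots,n\}}(-1)^{n-|I|}\,\sigma\Big(c+t\sum_{k\in I}\ell_k\Big)
=\ell_1\cdots\ell_n\int_{[0,1]^n}\sigma^{(n)}\Big(c+t\sum_{k=1}^n s_k\ell_k\Big)\,ds. \tag{1}
$$
The left side is a network. The right side vanishes on $\Gamma$ and tends to $\sigma^{(n)}(c)\,\ell_1\cdots\ell_n$ in $C^1(\overline\Omega)$ as $t\to0$.

Hence $\beta q\in S$ for every polynomial $q$, where $\beta=\prod_i x_i(1-x_i)$. For $\varphi\in C_c^\infty(\Omega)$, the smooth function $\varphi/\beta$ is a $C^1$ limit of polynomials, so $\varphi\in S$. Thus $W_0^{1,2}(\Omega)\subset S$. ∎

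Producing polynomials from differences of $\sigma$ is a classical device [11], and products of $n$ factors are approximated with $2^n$ neurons in [12]. Division by a function such as $\beta$ is also standard, see for example [13]. What (1) adds is that the approximation keeps the zeros of the product.

### 2.3. Numerical integration

Divide $\Omega$ and its faces into cubic cells of side $\mu$, and let $Q_\Omega$, $Q_\Gamma$ be the composite tensor Gauss rules, of any order. We use only that the nodes of a cell lie in it, and that their weights are positive and add up to its measure.

**Lemma 2.** *For every Lipschitz function $f$ on $\overline\Omega$,*
$$
\Big|Q_\Omega f-\int_\Omega f\Big|\le\mu\sqrt d\,[f],\qquad
\Big|Q_\Gamma f-\int_\Gamma f\Big|\le 2d\,\mu\sqrt d\,[f], \tag{2}
$$
$$
\big|Q_\Gamma (f^2)-\|f\|_\Gamma^2\big|\le\tfrac14\|f\|_\Gamma^2+10d^2\mu^2[f]^2. \tag{3}
$$

**Proof.** Cut each cell into pieces whose measures are the weights, and let $\pi$ send each piece to its node. For either rule, $Qf=\int f\circ\pi$ and $|f\circ\pi-f|\le h:=\mu\sqrt d\,[f]$. Also $|(f\circ\pi)^2-f^2|\le2|f|h+h^2\le\frac14f^2+5h^2$. Integrate these inequalities. ∎

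## 3. The case of self-adjoint operators

Let $Av=-\sum_{i,j}D_i(a_{ij}D_jv)+a_0v$, with $(a_{ij})$ symmetric and uniformly positive definite and $a_0\ge\underline a>0$. The coefficients and the right side $g$ are Lipschitz on $\overline\Omega$, as the quadrature step in [1] also requires. As in [1], let $u\in W^{2,2}(\Omega)$ be the solution of
$$Au=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma. \tag{4}$$
For $\eta>0$ put
$$a(v,z)=\int_\Omega\sum_{i,j}a_{ij}D_jv\,D_iz+a_0vz,\qquad \|v\|_\eta^2=a(v,v)+\frac1\eta\|v\|_\Gamma^2 .$$
Let $\lambda=\sum_{i,j}a_{ij}D_ju\,n_i$ be the conormal derivative of $u$. Green's formula and the trace theorem [14, Chapter 1] give
$$
\int_\Omega gv=a(u,v)-\int_\Gamma\lambda v\quad\text{for } v\in W^{1,2}(\Omega),\qquad
\|\lambda\|_\Gamma^2\le C_\gamma\|u\|_{W^{2,2}}^2, \tag{5}
$$
where $C_\gamma$ depends only on $A$ and $d$.

For $B>0$, define the energy density, the discrete energy and the parameter penalty by
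$$E(v)=\frac12\sum_{i,j}a_{ij}D_iv\,D_jv+\frac12a_0v^2-gv,$$
$$J(v)=Q_\Omega E(v)+\frac1{2\eta}Q_\Gamma(v^2),\qquad P(\theta)=\frac1{4\eta}\sum_{q=1}^p\big((\theta_q^2-B^2)^+\big)^2 .$$
The discrete problem [1, (10)] is
$$\text{minimize }\ \mathcal L(\theta)=J(N_\theta)+P(\theta)\ \text{ over }\theta\in\mathbb R^p. \tag{6}$$

**Lemma 3.** *For every architecture, Problem (6) has a solution. Every solution satisfies $|\underline\theta|_\infty^2\le B^2+2\sqrt{\eta G}$, where $G=\|g\|_\infty^2/(2\underline a)$.*

**Proof.** Pointwise, $E(v)\ge\frac12\underline a\,v^2-gv\ge-G$. The weights are positive, so $\mathcal L\ge P-G$. The closed set $\{\mathcal L\le0\}$ therefore lies in the stated box, and it contains $\theta=0$. The continuous function $\mathcal L$ attains its minimum on this compact set. ∎

For a smooth function $v$, set
$$C(v,g)=\sqrt d\,[E(v)]+5d^2\,\frac\mu\eta\,[v]^2 .$$

**Theorem 4.** *Let $\Omega=(0,1)^d$, let $\sigma$ be the hyperbolic tangent or the sigmoid, let $\eta,B>0$, and let $A$, $g$, $u$ be as above. For every architecture, Problem (6) has a solution $\underline u=N_{\underline\theta}$. For every such solution, and every network $w=N_{\theta_u}$ of the same architecture with $|\theta_u|_\infty\le B$,*
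$$
\frac14\|\underline u-u\|_\eta^2\le\frac34\|w-u\|_\eta^2+4\eta C_\gamma\|u\|_{W^{2,2}}^2+\mu\big(C(\underline u,g)+C(w,g)\big). \tag{7}
$$
*In particular, given $\epsilon>0$, take the architecture and the approximation $w=N_{\theta_u}$ of $u$ provided by Lemma 1. If $|\theta_u|_\infty\le B$, then*
$$
\frac14\|\underline u-u\|_\eta^2\le C\epsilon^2+4\eta C_\gamma\|u\|_{W^{2,2}}^2+\mu\big(C(\underline u,g)+C(w,g)\big), \tag{8}
$$
*where $C$ depends only on $A$.*

**Proof.** Existence is Lemma 3. Let $v$ be smooth. By (5), and since $u=0$ on $\Gamma$,
$$\int_\Omega E(v)+\frac1{2\eta}\|v\|_\Gamma^2+\frac12a(u,u)=\frac12\|v-u\|_\eta^2+\int_\Gamma\lambda v .$$
The last term has modulus at most $\frac1{8\eta}\|v\|_\Gamma^2+2\eta\|\lambda\|_\Gamma^2$. By Lemma 2, replacing the first two terms by $J(v)$ causes an error of at most $\frac1{8\eta}\|v\|_\Gamma^2+\mu C(v,g)$. As $\frac1\eta\|v\|_\Gamma^2\le\|v-u\|_\eta^2$, we obtain
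$$
\Big|J(v)+\frac12a(u,u)-\frac12\|v-u\|_\eta^2\Big|\le\frac14\|v-u\|_\eta^2+2\eta\|\lambda\|_\Gamma^2+\mu C(v,g). \tag{9}
$$
Since $P\ge0$ and $P(\theta_u)=0$, minimality gives $J(\underline u)\le J(w)$. Bound $J(\underline u)$ from below and $J(w)$ from above by (9). This gives (7).

The network of Lemma 1 vanishes on $\Gamma$, so it satisfies $\frac34\|w-u\|_\eta^2=\frac34a(w-u,w-u)\le C\epsilon^2$. This gives (8). ∎

**Remark 5.** Fix the data, the architecture and $B$. By Lemma 3 and the smoothness of $N_\theta(x)$, the constants $C(\underline u,g)$ and $C(w,g)$ are bounded uniformly for $\mu\le\eta\le1$. In that range the quadrature term is $O(\mu)$, uniformly in $\eta$.

If $w$ in (7) is an arbitrary network with $\|w-u\|_{W^{1,2}}\le\epsilon$, the trace theorem gives (8) with $C(1+1/\eta)$ in place of $C$. This is also what the argument of [1] yields.

**Remark 6.** The same proof gives (7), with $\tau$ added on the right, for any $N_\theta$ with $\mathcal L(\theta)\le\mathcal L(\theta_u)+\tau$. It thus covers inexact training.

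Neither Theorem 4 nor the statement of [1, Theorem 6] asserts that gradient descent finds a minimizer, and it need not do so. For $\sigma=\tanh$, one hidden layer and initial value $\theta=0$, only the output bias ever moves, so all iterates are constant functions.

## 4. The case of nonsymmetric operators

Now add $b\cdot\nabla v$ to $Av$, where $b\in C^1(\overline\Omega;\mathbb R^d)$ and $a_0-\frac12\operatorname{div}b>0$ on $\overline\Omega$, and drop the symmetry of $(a_{ij})$. The data remain Lipschitz, $u\in W^{2,2}(\Omega)$ solves (4), and $\lambda$ is its conormal derivative. Put
$$a_\eta(v,z)=a(v,z)+\int_\Omega z\,b\cdot\nabla v+\frac1\eta\int_\Gamma vz,\qquad r(v,z)=a_\eta(v,z)-\int_\Omega gz,$$
and let $r^G$ be $r$ with the integrals replaced by $Q_\Omega$ and $Q_\Gamma$.

Fix a second architecture. Let $\mathcal T$ be the set of its networks with parameters bounded by $\tilde B$ and with $W^{1,2}$ norm one, and assume $\mathcal T\neq\emptyset$. This set is compact in $C^2(\overline\Omega)$, and changing the sign of the output layer shows that $\mathcal T=-\mathcal T$. The min-max problem [1, (30)] is
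$$\text{minimize }\ \rho(N_\theta)+P(\theta),\qquad\text{where }\ \rho(v)=\max_{z\in\mathcal T}r^G(v,z). \tag{10}$$
Let $\delta(v)=\max_{z\in\mathcal T}|r^G(v,z)-r(v,z)|$. For fixed $\eta$ and $\mathcal T$, (2) gives $\delta(N_\theta)=O(\mu)$, uniformly for bounded $\theta$.

We use the norm $|||v|||^2=\|v\|_{W^{1,2}}^2+\frac1\eta\|v\|_\Gamma^2$ and put $c_\eta=\max_{z\in\mathcal T}|||z|||$. If $\eta\|b\|_\infty\le1$, the identity
$$\int_\Omega v\,b\cdot\nabla v=\frac12\int_\Gamma (b\cdot n)\,v^2-\frac12\int_\Omega(\operatorname{div}b)\,v^2$$
gives constants $\kappa,M>0$, independent of $\eta$, with
$$a_\eta(v,v)\ge\kappa|||v|||^2,\qquad |a_\eta(v,z)|\le M\,|||v|||\;|||z||| .$$
By the Lax–Milgram theorem there is then a unique $u_\eta\in W^{1,2}(\Omega)$ with $r(u_\eta,\cdot)=0$. It solves the Robin problem associated with the penalty.

The estimate below is of Céa type; compare [15], where a discrete inf-sup condition is assumed. It differs from [1, (34)–(36)] in two ways: $u_\eta$ replaces $u$ in the approximation terms, and a penalty term appears.

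**Theorem 7.** *Under the assumptions of this section, Problem (10) has a solution $\underline u$ for every $\eta>0$. Suppose that $\eta\|b\|_\infty\le1$. Then for every solution $\underline u$, every $w=N_\theta$ with $|\theta|_\infty\le B$, and every multiple $z$ of an element of $\mathcal T$,*
$$
\kappa|||\underline u-u|||\le Mc_\eta|||w-u_\eta|||+(\kappa+M)\,|||z-(\underline u-u_\eta)|||+\delta(\underline u)+\delta(w)+\sqrt\eta\,\|\lambda\|_\Gamma .
$$

**Proof.** Since $\mathcal T$ is compact and symmetric, the maximum $\rho(N_\theta)$ is attained, continuous in $\theta$, and nonnegative. As $P(\theta)\to\infty$ when $|\theta|\to\infty$, a minimizer exists.

Put $e=\underline u-u_\eta$. We have $r(v,\cdot)=a_\eta(v-u_\eta,\cdot)$ and $\rho(\underline u)\le\rho(w)$. Hence, for $\zeta\in\mathcal T$,
$$a_\eta(e,\zeta)\le\rho(w)+\delta(\underline u)\le D:=Mc_\eta|||w-u_\eta|||+\delta(w)+\delta(\underline u).$$
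By homogeneity and symmetry, $a_\eta(e,z)\le D|||z|||$. Therefore
$$\kappa|||z|||^2\le a_\eta(z-e,z)+a_\eta(e,z)\le\big(M|||z-e|||+D\big)|||z|||,$$
and the triangle inequality gives
$$\kappa|||e|||\le(\kappa+M)|||z-e|||+D. \tag{11}$$
Finally, Green's formula gives $a_\eta(u-u_\eta,v)=\int_\Gamma\lambda v$. Taking $v=u-u_\eta$ yields $\kappa|||u-u_\eta|||\le\sqrt\eta\,\|\lambda\|_\Gamma$. Add this to (11). ∎

## Annex A

These examples justify the three points made in the introduction. In both annexes $\sigma=\tanh$, and $B$ is fixed so large that the parameters of the displayed networks lie in the interior of the admissible ball. The quadrature constants of [1] are understood to be bounded on bounded parameter sets, uniformly in $\mu$, as are those produced by [1, Lemma 3].

**A.1. The square is needed.** Let $d=1$ and $\phi(x)=\tanh x+\tanh(1-x)-\tanh1$. Then $\phi(0)=\phi(1)=0$ and $\phi'(0)=-\phi'(1)=\tanh^21$. On $[0,1]$ we have $\phi<1$ and $\phi''<0$. For $t>0$ take
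$$a_0=\frac{-\phi''}{1-\phi},\qquad Av=-v''+a_0v,\qquad g=ta_0,\qquad \eta=\frac1{\tanh^21}.$$
Since $A\phi=A1=a_0$, the Dirichlet and Robin solutions are $u=t\phi$ and $u_\eta=t(1+\phi)/2$. Both are networks with one hidden layer of two neurons, and we use this architecture.

With exact integrals, $J(v)$ would equal $\frac12\|v-u_\eta\|_\eta^2$ plus a constant. Hence (2) and Lemma 3 give $\|\underline u-u_\eta\|_\eta^2=O(\mu)$. In particular $w=u$ is not a minimizer for small $\mu$. Letting $\mu\to0$ in [1, (15)–(16)] with this $w$ would give
$$\tfrac1{16}\,t^2\|1-\phi\|_\eta^2\le8\eta C_\gamma\, t\,\|\phi\|_{W^{2,2}},$$
which is false for large $t$.

**A.2. The quadrature constants must depend on $\eta$.** Let $d=2$, $A=-\Delta+1$, $g=1$ and $\mu=1$, with the midpoint rule. Use two hidden layers, of widths one and two. With $\psi(s)=\tanh(1+s)+\tanh(1-s)$, the network
$$\psi\big(\tanh(x_1+x_2-1)\big)-\psi\big(\tanh\tfrac12\big)$$
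vanishes at the four boundary nodes and is positive at the centre $x_0$. A small positive multiple of it has loss $-c<0$, independent of $\eta$. Since $\mathcal L(\underline\theta)\ge-\underline u(x_0)$, we get $\underline u(x_0)\ge c$.

The first layer has one neuron, so $\underline u$ is constant along a line through $x_0$, and this line meets $\Gamma$. By Lemma 3, $[\underline u]$ is bounded for $\eta\le1$. Thus $\|\underline u\|_\Gamma$ stays away from zero, and $\|\underline u-u\|_\eta\to\infty$ as $\eta\to0$. With $w=0$ and quadrature constants independent of $\eta$, the right side of (7) would stay bounded.

**A.3. The approximation in (8) must be chosen.** Let $d=1$ and $Av=-v''+v$, and use one hidden neuron. Put
$$w=\tfrac18\tanh Kx,\qquad u=w-\tfrac18x\tanh K,\qquad g=Au .$$
Then $\|w-u\|_{W^{1,2}}\le\epsilon:=\frac14$, while $a(u,u)\to\infty$ as $K\to\infty$.

Every network $v$ of this architecture is monotone, so $\|v\|_\infty\le\|v\|_\Gamma$. By (5), $|a(u,v)|\le c_K\|v\|_\Gamma$ for some constant $c_K$. Therefore
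$$\|v-u\|_\eta^2\ge a(u,u)-2c_K\|v\|_\Gamma+\tfrac1\eta\|v\|_\Gamma^2\ge a(u,u)-\eta c_K^2 .$$
If (8) held for this $w$ with $C$ depending only on $A$, letting $\mu\to0$ and then $\eta\to0$ would give $a(u,u)\le C/4$ for all $K$. This is a contradiction.

## Annex B

We show that the estimate of [1, Theorem 11] fails. It bounds $|||\underline u-u|||$ by multiples of $|||w-u|||$ and $|||z-(\underline u-u)|||$, plus $O(\mu)$, where $w$ and $z$ are trial and test networks approximating $u$ and $\underline u-u$.

Take the data and trial architecture of A.1, with $t=1$ and $b=0$, and put $m=\frac12\|u_\eta-u\|_{W^{1,2}}>0$. Use test networks with one hidden layer of four neurons. Choose $\tilde B$ so large that $v-v'$ is a multiple of an element of $\mathcal T$ whenever $v,v'$ are trial networks with parameters bounded by $B+1$ and $\|v-v'\|_{W^{1,2}}\ge m$.

Comparison with $u_\eta$ in (10) gives $P(\underline\theta)\le\delta(u_\eta)=O(\mu)$, so $|\underline\theta|_\infty\le B+1$ for small $\mu$. If $\|\underline u-u_\eta\|_{W^{1,2}}\ge m$, then (11) with $w=u_\eta$ and $z=e$ gives $\kappa m\le O(\mu)$, which is impossible for small $\mu$. Hence $\|\underline u-u\|_{W^{1,2}}>m$. Now $w=u$ and $z=\underline u-u$ are admissible, and the estimate of [1] would give $m\le O(\mu)$, a contradiction.

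The theorem in [1] also assumes that $w$ does not minimize $r^G(N_\theta,\overline v)+P(\theta)$, where $\overline v\in\mathcal T$ attains $\rho(\underline u)$. An arbitrarily small perturbation of $w=u$ achieves this and preserves the contradiction. Indeed, otherwise the analytic function $\theta\mapsto r^G(N_\theta,\overline v)$ would be locally constant, hence equal everywhere to its value at $\theta=0$. Since $\overline v$ is a sum of two trial networks, the quadrature value of $a_\eta(\overline v,\overline v)$ would then vanish. But that value is at least $\kappa-O(\mu)$.
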